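# Fixed-Time Input-to-State Stabilization of an Unknown Kuramoto–Sivashinsky Equation Under Intermittent Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the perturbed Kuramoto–Sivashinsky (KS) equation when two complementary subdomains are measured in alternation, without noise and under dwell-time bounds. The destabilizing coefficient is an unknown $L^2$ function. No bound on it or on the perturbation is available, and the dwell-time bounds are also unknown. For this information pattern, Belhadjoudja, Maghenem, Witrant and Prieur obtained ultimate boundedness with two boundary inputs and a constraint at the junction of the subdomains. We remove the constraint and control the value and the slope at both ends. We then construct one adaptive controller whose closed loop is well posed and globally input-to-state stable (ISS) in fixed time: after a time independent of the initial condition, the state and the inputs are bounded by a class $\mathcal K$ function of the perturbation's size. Near zero, this gain can be made arbitrarily close to linear. We prove that no single controller achieves a linear gain for all coefficients, and that our estimate is unattainable with the earlier actuation for a specific constant coefficient.

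## 1 Introduction

A controller for a distributed system often sees only part of the state at a time, and it may know little about the model or the forces acting on it. It must then decide whether a persistent signal comes from an instability, which calls for more control effort, or from a perturbation, which does not. We study this question for the perturbed KS equation

$$u_t+uu_x+\lambda(x)u_{xx}+u_{xxxx}=f(x,t),\qquad x\in(0,1),\tag{1}$$

where $\lambda$ is the destabilizing coefficient and $f$ is the perturbation.

Global boundary stabilization was obtained in [1] for small constant $\lambda$. The designs in [2,3] allow large known coefficients but are local. This is also true of the recent results [4], for space-dependent coefficients, and [5], for interior output feedback. Intermittent sensing was introduced in [6] and combined with adaptation in [7]. The closest work is [8], where $\lambda$ is unknown with a bounded derivative on each subdomain. Its Theorem 1 gives global uniform ultimate boundedness (GUUB) when the size of $f$ is unknown. Its Theorem 2 gives ISS when the controller is given a bound on $f$. Both are estimates along closed-loop solutions whose existence is not established there.

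In this work, we keep the sensing of [8] and obtain ISS with no bound on $f$. We also prove well-posedness, replace exponential decay by fixed-time convergence, and allow every $\lambda\in L^2(0,1)$. The actuation is different: four boundary inputs replace two boundary inputs and two interior constraints. Proposition 1 shows that some change is necessary. Theorem 2 shows that our nearly linear gain cannot be replaced by a linear one. To our knowledge, no earlier result gives ISS for (1) when both $\lambda$ and the size of $f$ are unknown and unrestricted.

Several tools come from earlier work. Batch least-squares identification with certainty equivalence is used for parabolic equations in [9]; see also [10] for a perturbed scalar system. Searching through increasingly aggressive controllers is a classical adaptive idea [11]. We use the background-flow method [12], flatness [13], and an iteration related to the source-term method [14]. Steering through large states follows Coron's return method [15], which was applied to the Burgers and KS equations, with an additional interior input, in [16,17]. Our main contribution is a pair of probing experiments and acceptance tests that make certainty equivalence globally ISS. The second experiment sends a fast wave through the domain and bounds $\lambda$ however large $f$ is.

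Section 2 states the problem and Section 3 collects the lemmas, which are proved in the Appendix. The results are in Sections 4 and 5.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm in space and $|\cdot|_p$ for the $L^p$ norm. On a time interval $I$, the space $X=C(I;L^2)\cap L^2(I;H^2)$ has norm $\|v\|_X=\sup_I\|v(t)\|+\|v\|_{L^2(I;H^2)}$. A class $\mathcal K$ function is continuous, strictly increasing, and zero at zero. The positive constants $C,c$ may change from line to line.

## 2 Intermittent sensing and control location

### 2.1 Intermittent sensing

Fix $Y\in(0,1)$ and switching instants $0=t_1<t_2<\cdots$. We call $[t_i,t_{i+1})$ a sensing interval. As in [8]:

- **S1)** $u$ is measured on $(0,Y)$ during $I_1=\bigcup_{k\ge1}[t_{2k-1},t_{2k})$.
- **S2)** $u$ is measured on $(Y,1)$ during $I_2=\bigcup_{k\ge1}[t_{2k},t_{2k+1})$.

**Assumption 1.** There are $\underline T,\overline T>0$ with $\underline T\le t_{i+1}-t_i\le\overline T$ for all $i$.

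**Assumption 2.** $\lambda\in L^2(0,1)$ and $\bar f:=\operatorname{ess\,sup}_{t\ge0}\|f(t)\|<\infty$.

The controller knows which sensor is active. It does not know $\lambda,\bar f,\underline T,\overline T$, or the future switching instants. Measurements are exact, so derivatives of $u$ are available inside the measured regions; the feedback in [8] likewise uses $u_{xxx}$. Since solutions are continuous in $L^2$, the whole of $u(t_i)$ is known at time $t_i$ for $i\ge2$: one part is measured, and the other is the left limit of the previous measurement.

### 2.2 Control locations

In [8], equation (1) is imposed on each subdomain, with

$$u(0)=u_1,\quad u(1)=u_2,\quad u_x(0)=u_x(1)=u(Y)=u_x(Y)=0.\tag{2}$$

This configuration has an uncontrollable unstable mode for some coefficients, as in Cerpa's linear analysis [18].

**Proposition 1.** *Let $k=2\pi/Y$, $\lambda=5k^2$, $f=0$ and $\phi(x)=\cos kx-\cos2kx$. There is $c>0$ such that, for every $\epsilon>0$ and all inputs, any global solution of (1), (2) with $u(\cdot,0)=\epsilon\phi$ on $(0,Y)$ satisfies $\sup_t\|u(t)\|\ge c\sqrt\epsilon$.*

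*Proof.* We have $\phi''''+\lambda\phi''=-4k^4\phi$, and $\phi,\phi',\phi'''$ vanish at $0$ and $Y$. Hence $q=\int_0^Yu\phi\,dx$ satisfies $\dot q=4k^4q+\frac12\int_0^Yu^2\phi'\,dx$. If $u$ is bounded in $L^2$, integrating from infinity gives $\epsilon\|\phi\|^2=q(0)\le C\sup_t\|u(t)\|^2$. ∎

For this $\lambda$, no controller under (2) can therefore produce global solutions with $\|u(t)\|\le C\|u(0)\|$. This includes the controller of [8, Theorem 2] with $\bar f=0$. We instead impose (1) on all of $(0,1)$, with no constraint at $Y$, and set

$$\mathcal Bu:=\big(u(0,t),\,u_x(0,t),\,u(1,t),\,u_x(1,t)\big)=b(t)\in\mathbb R^4.\tag{3}$$

An input is *admissible* if it is right-continuous and every bounded interval splits into finitely many pieces on whose closures it has a $C^1$ extension. A *solution* belongs to $X$ on bounded intervals, and satisfies (1) in distributions and (3) for a.e. $t$. We write $u_0$ for the initial state.

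## 3 General approach

The controller probes the plant, estimates $\lambda$, and applies an input that steers the estimated model to zero.

### 3.1 Estimates along the solutions

**Lemma 1.** *For every $u_0\in L^2$ and admissible $b$, problem (1), (3) has a unique global solution. It belongs to $L^2(H^4)\cap H^1(L^2)$ on compact subintervals of $(s,s']$ whenever $b$ is $C^1$ on $(s,s')$ up to the endpoints.*

*Let $p\in X$ on $[0,T]$ satisfy $\mathcal Bp=b$, and put*

$$z=u-p,\qquad g=f-(p_t+pp_x+\lambda p_{xx}+p_{xxxx}),\qquad\theta=\|\lambda\|^{8/3}.$$

*If $g\in L^2(0,T;L^1)$, then*

$$\|z\|_X\le C\exp\Big(\theta T+\tfrac12\int_0^T|p_x|_\infty dt\Big)\big(\|z(0)\|+\|g\|_{L^2(L^1)}\big).\tag{4}$$

*If $p\in C^1([0,T];H^4)$ and $0<\delta<T$, then*

$$\int_\delta^T\|z\|_{H^4}^2dt\le C\int_0^T\Big(\|g\|^2+\|(pz)_x\|^2+(\delta^{-1}+\theta+\|z\|^2)\|z_{xx}\|^2\Big)dt.\tag{5}$$

*Both constants are absolute.*

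Let $Pb$ be the cubic polynomial with $\mathcal BPb=b$. Taking $p=Pb$ piece by piece in (4) bounds $\|u\|_X$ in terms of $T,\|\lambda\|,\|u_0\|,\bar f$, the number of pieces of $b$, and their $C^1$ norms. For constant $b$ with $|b|\le1$, it gives

$$\|u\|_X\le C(T,\|\lambda\|)\,(\|u_0\|+|b|+\bar f).\tag{6}$$

**Lemma 2.** *For every $m\ge1$ there is $R_m$ such that, if $\|\lambda\|,\bar f\le m$ and $b=0$, then $\|u(t)\|\le R_m$ for all $t\ge1$ and all $u_0$.*

Applied to each rescaled subdomain, Lemma 2 shows that GUUB already holds under (2) with zero inputs. The difficulty is to obtain a bound that vanishes with $\bar f$.

For $a\ge2$ and $\eta\in\{0,1\}$, set $U=a^3$, $\tau_a=2-a^{-2}$, and

$$p^{a,\eta}(x,t)=\begin{cases}0,&0\le t<1,\\[2pt] (a-x)/(2-t),&1\le t<\tau_a,\\[2pt] U+\eta\sin(x-Ut),&t\ge\tau_a.\end{cases}\tag{7}$$

The middle profile solves the unperturbed equation for every $\lambda$, and it grows faster than the deviations from it. This brings the state into a regime dominated by transport at speed $U$.

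**Lemma 3.** *For every $m\ge1$ there are $a_m\ge2$ and $C_m$ with the following property. If $\|\lambda\|,\bar f\le m$, $a\ge a_m$ and $b=\mathcal Bp^{a,\eta}$, then for every $u_0$:*

1. *if $\eta=0$ and $f=0$, then $\|u(t)-U\|\le Ue^{2-t}$ for $t\ge2$;*
2. *if $\eta=1$, then $\int_t^{t+1}|u_{xx}(\cdot,s)+\sin(\cdot-Us)|_\infty^2\,ds\le C_mU^{-5/8}$ for $t\ge4$.*

### 3.2 Steering a known model

The *model* with coefficient $\hat\lambda$ is (1), (3) with $(\lambda,f)$ replaced by $(\hat\lambda,0)$. We denote its state by $p$.

**Lemma 4.** *There is a nondecreasing sequence $K_n\ge1$ with the following property. If $\|\hat\lambda\|\le n$, $U\in[0,n]$ is a constant, and $K_n\|p(0)-U\|\le1$, then an input $b\in C^1([0,1])$ steers the model to $p(1)=U$, with*

$$\|p-U\|_X+\|b-\mathcal BU\|_{C^1}\le K_n\|p(0)-U\|.$$

**Lemma 5.** *If $\|\hat\lambda\|\le n$, an admissible input steers the model from any $p(0)\in L^2$ to zero. Its duration, number of pieces and piecewise $C^1$ norm are bounded in terms of $n$ only.*

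The proofs specify these inputs from $n$, $\hat\lambda$, $U$ and $p(0)$ alone.

### 3.3 Identification

We use two experiments. Each starts and ends at a switching instant and has a recording set $J$.

- The **weak experiment** of amplitude $a\in(0,1)$ applies the constant inputs $0,ae_1,ae_2,ae_3,ae_4$, each for two sensing intervals. Here $(e_j)$ is the canonical basis of $\mathbb R^4$. The set $J$ is the union of the second halves of these ten intervals.
- The **strong experiment** of amplitude $a\ge2$ applies $\mathcal Bp^{a,1}$, with time counted from its start. The set $J$ consists of the first two sensing intervals that begin after time $4$, and the experiment ends with them.

Let $J_x=J\cap I_1$ for $x<Y$ and $J_x=J\cap I_2$ for $x>Y$. By Lemma 1, the measurements determine

$$W(x)=\int_{J_x}u_{xx}^2\,dt,\qquad w=\Big(|J|^{-1}\operatorname*{ess\,inf}_xW(x)\Big)^{1/2},$$

and, when $w>0$, the least-squares estimate

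$$\hat\lambda(x)=-\frac1{W(x)}\int_{J_x}(u_t+uu_x+u_{xxxx})\,u_{xx}\,dt.$$

By (1), $\hat\lambda-\lambda=-W^{-1}\int_{J_x}fu_{xx}\,dt$. The Cauchy–Schwarz inequality gives $|\hat\lambda-\lambda|^2\le W^{-1}\int_Jf^2dt$, and therefore

$$\|\hat\lambda-\lambda\|\le\bar f/w.\tag{8}$$

**Lemma 6.** *There are $c_0\in(0,1)$ and $c_1>0$, depending only on $\lambda,\underline T,\overline T$, such that:*

1. *a weak experiment that starts with $\|u\|\le a$ has $w\ge c_0a$ whenever $\bar f/c_0\le a\le c_0$;*
2. *for each $m\ge\max\{1,\|\lambda\|\}$ there is $a_m'$ such that a strong experiment has $w\ge c_1$ whenever $\bar f\le m$ and $a\ge a_m'$, from any initial state.*

The controller does not need to know $c_0$, $c_1$ or $a_m'$.

## 4 Result under intermittent sensing

Fix a continuous, concave, strictly increasing function $\psi:[0,1]\to[0,1]$ with

$$\psi(0)=0,\qquad\psi(1)=1,\qquad\lim_{s\to0^+}\psi(s)/s=\infty.$$

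An example is $\psi(s)=s(1+\log(1/s))$. The ratio $\psi(s)/s$ may diverge arbitrarily slowly.

**Algorithm 1.** Apply $b=0$ on $[0,t_2)$, and then repeat the following cycle. A cycle starts at a switching instant, where $\rho:=\|u\|$ is known.

- **R0)** If $\rho=0$, apply $b=0$ for one sensing interval and end the cycle. Otherwise set $a=\rho$.
- **R1)** While $a<1$, run the weak experiment of amplitude $a$, and let $r$ be the final value of $\|u\|$. Accept it if $w>0$ and
$$n^2K_na\le\psi(a),\qquad\text{where }n=\big\lceil\max\{1,\ \|\hat\lambda\|,\ a/w,\ r/a\}\big\rceil.\tag{9}$$
If it is accepted, go to R3 with the input of Lemma 4 for $U=0$. If not, replace $a$ by $\max\{2a,r\}$.
- **R2)** Run the strong experiments of amplitudes $a=2,3,\dots$ until $w>0$ and $\|\hat\lambda\|+1/w\le a$. Then go to R3 with the input of Lemma 5 for $n=a$.
- **R3)** Apply the selected input, computed for the latest $\hat\lambda$ with $p(0)$ equal to the current state. Then apply $b=0$ until the next switching instant and end the cycle.

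Lemma 4 is applicable in R1 because $K_nr\le nK_na\le\psi(a)\le1$.

**Remark 1.** A perturbation can corrupt $\hat\lambda$, and we claim no uniform bound on this estimate. Test (9) ensures that a wrong estimate obtained at a small amplitude produces only a small input. The test in R2 stops the growth of the amplitude, even when $f$ is too large for the state to become small.

**Theorem 1.** *Consider (1), (3) under S1–S2 and Assumptions 1 and 2, in closed loop with Algorithm 1. There are constants $C,T_*$, a nondecreasing function $M$, and $\gamma\in\mathcal K$ with $\gamma\le C\psi$ on $[0,1]$, all depending only on $\psi,\lambda,\underline T,\overline T$, such that the following hold for every $u_0\in L^2(0,1)$.*

- *Well-posedness: the closed loop has a unique global solution, and its input is admissible.*
- *Fixed-time ISS:*
$$\|u(t)\|+|b(t)|\le\begin{cases}C\|u_0\|+\gamma(\bar f),&0\le t<T_*,\\ \gamma(\bar f),&t\ge T_*.\end{cases}\tag{10}$$
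- *Inputs bounded independently of $u_0$: $|b(t)|\le M(\bar f)$ for all $t\ge0$.*
- *Asymptotic gain: $\limsup_{t\to\infty}\|u(t)\|\le\gamma\big(\lim_{s\to\infty}\operatorname{ess\,sup}_{t\ge s}\|f(t)\|\big)$.*

*Proof.* Each instruction applies an admissible input determined by earlier measurements and lasts at least $\underline T$. Well-posedness thus follows from Lemma 1. We prove the estimates in four steps. Constants depend only on $\psi,\lambda,\underline T,\overline T$, and the function $M$ may be enlarged from line to line.

During R3, let $p$ be the model trajectory, extended by zero after it reaches zero. It has the same initial and boundary values as $u$, and its residual is $g=f-(\lambda-\hat\lambda)p_{xx}$. If R3 lasts a time $T$, then (4) gives

$$\|u-p\|_X\le Ce^{\theta T+C\sqrt T\|p\|_X}\big(\sqrt T\,\bar f+\|\lambda-\hat\lambda\|\,\|p\|_X\big).\tag{11}$$

*Step 1: Bounds for arbitrary $\bar f$.* Every weak experiment starts with $\|u\|\le a$. By (6), the state, the input and the next amplitude $a^+$ satisfy

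$$\|u\|+|b|\le C(a+\bar f),\qquad2a\le a^+\le C(a+\bar f).\tag{12}$$

In particular, R1 terminates.

Suppose that a weak experiment is accepted. Then R3 lasts at most $1+\overline T$, and

$$\|p\|_X+\sup|b|\le nK_na\le\psi(a)/n\le1.\tag{13}$$

We have $\|\lambda-\hat\lambda\|\le\|\lambda\|+n\le Cn$. By (8), we also have $\|\lambda-\hat\lambda\|\le n\bar f/a$. Hence (11) yields

$$\|u-p\|_X\le C\bar f+C\psi(a)\min\{1,\bar f/a\}.\tag{14}$$

Suppose instead that R2 is reached, and let $m=\max\{1,\|\lambda\|,\bar f\}$. For $a\ge a_m'$, Lemma 6 and (8) give

$$\|\hat\lambda\|+1/w\le\|\lambda\|+(1+\bar f)/c_1.$$

So R2 stops at some $a\le M(\bar f)$. A strong experiment lasts at most $4+3\overline T$. Together with Lemma 5, this bounds by $M(\bar f)$ the duration of R2 and R3, and the number of pieces and piecewise $C^1$ norm of their input. The input is zero during the first time unit of R2. Lemma 2 bounds the state at the end of that unit, and Lemma 1 propagates the bound to the end of the cycle.

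Thus every cycle ends, and throughout it

$$|b|\le M(\bar f),\qquad\|u\|\le C\rho+M(\bar f).\tag{15}$$

Moreover, $\|u\|\le M(\bar f)$ except possibly during the first time unit of a cycle with $\rho\ge1$. In particular, all cycles after the first start with $\rho\le M(\bar f)$. Consequently, $\|u(t)\|\le M(\bar f)$ for all $t\ge t_2+1$. This proves the third item, and it proves (10) for $\bar f\ge1$ if $T_*\ge\overline T+1$ and $\gamma\ge2M$ on $[1,\infty)$. From now on, let $\bar f\le1$.

*Step 2: Every cycle ends with $\|u\|\le C\psi(\bar f)$.* Concavity gives $\bar f\le\psi(\bar f)$. For a cycle that ends in R0, the claim follows from (6).

For an accepted weak experiment, monotonicity and concavity give $\psi(a)\min\{1,\bar f/a\}\le\psi(\bar f)$. Hence (14) implies

$$\|u-p\|_X\le C\psi(\bar f).\tag{16}$$

After R2, both $T$ and $\|p\|_X$ in (11) are bounded, by Step 1 and Lemma 1 applied to the model. Also, $\|\lambda-\hat\lambda\|\le\bar f/w\le a\bar f\le C\bar f$. So (16) holds in this case too. Since $p$ vanishes at the end of R3, the claim follows.

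*Step 3: Throughout every cycle,*

$$\|u\|+|b|\le C\big(\rho+\psi(\bar f)\big).\tag{17}$$

This follows from (6) if $\rho=0$, so let $\rho>0$. Consider a weak experiment with $\bar f/c_0\le a\le c_0$. Lemma 6, (8) and (12) give

$$a/w\le1/c_0,\qquad\|\hat\lambda\|\le\|\lambda\|+1,\qquad r/a\le C.$$

Thus $n\le n_0$ for a constant $n_0$. Since $\psi(a)/a\to\infty$, there is $a_0\in(0,c_0]$ such that

$$\text{every weak experiment with }\bar f/c_0\le a\le a_0\text{ is accepted, with }n\le n_0.\tag{18}$$

By (12), the first amplitude that is at least $\bar f/c_0$, if there is one, is at most $C_1(\rho+\bar f)$ for a constant $C_1$.

Suppose that $C_1(\rho+\bar f)\le a_0$. By (18), R2 is not reached, and all amplitudes are at most $C_1(\rho+\bar f)$. If the accepted amplitude satisfies $a\ge\bar f/c_0$, the left side of (13) is at most $n_0K_{n_0}a$. Otherwise it is at most $\psi(a)\le\psi(\bar f)/c_0$. With (12) and (16), this proves (17).

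If $C_1(\rho+\bar f)>a_0$, then (17) follows from (15), because $M(\bar f)\le M(1)\le C(\rho+\bar f)$.

*Step 4: Conclusion.* By Steps 2 and 3, $\|u\|+|b|\le C\psi(\bar f)$ from the end of the first cycle onward. Before that time, (6) and (17) give the bound $C(\|u_0\|+\psi(\bar f))$.

If the first cycle has $\rho\le\bar f/c_0$, then (17) gives the bound $C\psi(\bar f)$ from $t_2$ onward. Otherwise, all its amplitudes exceed $\bar f/c_0$. If $\rho\le a_0$, its first experiment is accepted. If $\rho>a_0$, it contains at most $1+\log_2(1/a_0)$ weak experiments. By Step 1, its duration is bounded by a constant in both cases. This defines $T_*$.

We obtain (10) by taking $\gamma=C\psi$ on $[0,1]$, with $C$ large, and extending it to a class $\mathcal K$ function that exceeds $2M$ on $[1,\infty)$. Finally, the argument can be restarted at the beginning of any cycle, with $\bar f$ replaced by the supremum over later times. The last item follows by continuity of $\gamma$. ∎

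**Remark 2.** For every $\sigma>0$, (10) implies

$$\|u(t)\|\le Ce^{\sigma T_*}e^{-\sigma t}\|u_0\|+\gamma(\bar f).$$

This is the form of the conclusion of [8, Theorem 2], now obtained for all $\sigma$ by one controller that does not know $\bar f$. When $f=0$, the state and the inputs vanish for $t\ge T_*$.

## 5 Limitation under full sensing

The function $\psi$ cannot be replaced by a linear one, even if the whole state is always measured. By a *causal controller* we mean a deterministic rule that produces admissible inputs from the history of the state, and whose closed loops are uniquely solvable on every interval $[0,T]$.

**Theorem 2.** *Suppose that a causal controller for (1), (3) has the following property when $\lambda=0$: there are $G,\epsilon_0>0$ such that*

$$\sup_t\|u(t)\|\le G(\|u_0\|+\bar f)\quad\text{whenever }\|u_0\|+\bar f\le\epsilon_0.$$

*Then there is a smooth $\lambda\ge0$ for which the origin of the unperturbed closed loop is not Lyapunov stable in $L^2$. In particular, no causal controller achieves (10) for all $\lambda$ with $\gamma(s)=O(s)$ as $s\to0$.*

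*Proof.* We hide an instability far from the boundary and reinterpret it as a perturbation of the plant with $\lambda=0$.

*Step 1: The coefficient.* Choose $\phi,q\in C_c^\infty(-1,1)$ with $q\ge0$ and $\int(\phi''')^2<\int q(\phi'')^2$. The operator $A=\partial_y^4+\partial_yq\partial_y$ on $L^2(\mathbb R)$ is self-adjoint and bounded below, with form domain $H^2$ and essential spectrum $[0,\infty)$. Since $\langle A\phi',\phi'\rangle<0$, there is $\nu>0$ such that $-\nu$ is not in the spectrum and $\Pi\phi'\ne0$. Here $\Pi$ is the finite-rank spectral projection onto $(-\infty,-\nu)$.

For $N\ge8$, take

$$\lambda(x)=N^2q\big(N(x-\tfrac12)\big),\qquad u_0(x)=\epsilon\phi\big(N(x-\tfrac12)\big),\qquad f=0.$$

Suppose that the origin is stable for every $N$. Then $\delta:=\sup_t\|u(t)\|\to0$ as $\epsilon\to0$, for fixed $N$. We take $\epsilon$ so small that $\delta\le G\epsilon_0$. The function $v(y,\tau)=\epsilon^{-1}u(\frac12+y/N,\tau/N^4)$ satisfies

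$$v_\tau+v_{yyyy}+qv_{yy}+\epsilon N^{-3}vv_y=0,\qquad|y|<N/2.$$

Put $R=\sup_\tau e^{-\nu\tau}\|v(\tau)\|<\infty$. The constants below do not depend on $N$ or $\epsilon$.

*Step 2: The boundary has little influence on the support of $q$.* Let $\chi$ be a cutoff supported in $|y|<N/2$, equal to $1$ on $|y|\le N/4$, with derivatives bounded independently of $N$. On $\mathbb R$,

$$(\partial_\tau+\partial_y^4)(\chi v)=-qv_{yy}+F,\qquad F=\sum_{j=0}^3\partial_y^j(h_jv)-\tfrac12\epsilon N^{-3}\chi(v^2)_y,$$

where the $h_j$ are uniformly bounded and supported in $|y|\ge N/4$. Let $\xi$ solve $(\partial_\tau+\partial_y^4)\xi=F$ with $\xi(0)=0$. The kernel $\Theta$ of this equation obeys the standard bounds

$$|\partial_y^j\Theta(y,\tau)|\le C_j\tau^{-(j+1)/4}\exp\big(-c|y|^{4/3}\tau^{-1/3}\big).$$

Since $|y|^{4/3}\tau^{-1/3}+\tau\ge|y|$, the sum in $F$ contributes at most $Ce^{-cN}Re^{\nu\tau}$ to $\|q\xi_{yy}(\tau)\|$.

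For the last term of $F$, write $\chi(v^2)_y=(\chi v^2)_y-\chi'v^2$. We have $\epsilon N^{-3}|v^2|_1\le\delta\|v\|$, and $\|\partial_y^j\Theta(\tau)\|=C\tau^{-j/4-1/8}$ is integrable at zero for $j\le3$. Therefore

$$\|q\xi_{yy}(\tau)\|\le\beta Re^{\nu\tau},\qquad\beta:=C(e^{-cN}+\delta).$$

The same kernel bounds, with the boundedness of $\|v\|$, show that $\|\xi(\tau)\|$ grows at most linearly.

*Step 3: Spectral splitting.* The function $\zeta=(\chi v-\xi)_y$ solves

$$\zeta_\tau+A\zeta=-(q\xi_{yy})_y,\qquad\zeta(0)=\phi',$$

and grows at most linearly in $H^{-1}$. Its unstable component must thus be

$$\Pi\zeta(\tau)=\int_\tau^\infty e^{(s-\tau)A}\,\Pi(q\xi_{yy})_y(s)\,ds.$$

The spectral gap at $-\nu$ gives $\|\Pi\zeta(\tau)\|_{H^1}\le C\beta Re^{\nu\tau}$. On the complement, the spectral theorem gives $\|e^{-sA}(I-\Pi)\|_{H^{-1}\to H^1}\le Cs^{-1/2}e^{\nu's}$ for some $\nu'<\nu$. Using Duhamel's formula and $qv_{yy}=q\zeta_y+q\xi_{yy}$, we obtain

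$$\|\Pi\phi'\|\le C\beta R,\qquad\|qv_{yy}(\tau)\|\le C(1+\beta R)e^{\nu\tau}.\tag{19}$$

*Step 4: Contradiction.* On $[0,t]$, $u$ is also the closed-loop solution for the coefficient $0$ and the perturbation $-\lambda u_{xx}$, which we extend by zero after $t$. Hence

$$\|u(t)\|\le G\Big(\|u_0\|+\operatorname*{ess\,sup}_{s\le t}\|\lambda u_{xx}(s)\|\Big).$$

This follows from the hypothesis if the bracket is at most $\epsilon_0$, and from $\delta\le G\epsilon_0$ otherwise. After rescaling, (19) gives $R\le CN^4(1+\beta R)$.

By choosing first $N$ large and then $\epsilon$ small, we can make $N^4\beta$ arbitrarily small. Then $R\le2CN^4$, and (19) makes $\|\Pi\phi'\|$ arbitrarily small. This contradicts $\Pi\phi'\ne0$. ∎

## 6 Conclusion

With four boundary inputs and exact intermittent measurements, knowledge of the perturbation's size is not needed for ISS. The table compares the results when $\bar f$ is unknown.

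| | [8, Theorem 1] | Theorem 1 |
|---|---|---|
| Actuation | two inputs, two interior constraints | four boundary inputs |
| Unknown $\lambda$ | Lipschitz on each subdomain | any $L^2$ function |
| Closed-loop solution | assumed to exist | exists and is unique |
| Guarantee | GUUB | fixed-time ISS, gain $O(\psi)$ at zero |

We have not quantified $T_*$ or the growth of $\gamma$ for large perturbations. Measurement noise, gaps between the sensing intervals, and a smaller number of inputs are left for future work.

## Appendix

For $z\in H_0^2(0,1)$, we use

$$\|z\|\le\|z_{xx}\|,\qquad\|z_x\|^2\le\|z\|\|z_{xx}\|,\qquad|z|_\infty\le\|z\|^{3/4}\|z_{xx}\|^{1/4}.\tag{20}$$

If also $z\in H^4$, then

$$\|z\|_{H^4}\le C\|z_{xxxx}\|,\qquad|z_{xx}|_\infty\le C\|z_{xx}\|^{3/4}\|z_{xxxx}\|^{1/4}.\tag{21}$$

### Proof of Lemma 1

The difference $z$ belongs to $L^2(H_0^2)\cap H^1(H^{-2})$ and solves

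$$z_t+(pz)_x+zz_x+\lambda z_{xx}+z_{xxxx}=g.\tag{22}$$

By (20) and Young's inequality,

$$\Big|\int\lambda zz_{xx}\Big|\le\|\lambda\|\|z\|^{3/4}\|z_{xx}\|^{5/4}\le\tfrac12\|z_{xx}\|^2+\theta\|z\|^2.\tag{23}$$

Testing (22) with $z$ gives

$$\tfrac d{dt}\|z\|^2+\tfrac12\|z_{xx}\|^2\le(2\theta+|p_x|_\infty)\|z\|^2+2|g|_1^2,$$

and (4) follows from Gronwall's inequality. Taking another solution as $p$ proves uniqueness.

For $p\in C^1(H^4)$, test (22) with $z_{xxxx}$. Using (21) and $\|zz_x\|\le\|z\|\|z_{xx}\|$, we get

$$\tfrac d{dt}\|z_{xx}\|^2+\tfrac12\|z_{xxxx}\|^2\le C\big(\|g\|^2+\|(pz)_x\|^2+(\theta+\|z\|^2)\|z_{xx}\|^2\big).$$

Multiplying by $\min\{t/\delta,1\}$ and integrating gives (5).

With $p=Pb$ on one piece of the input, both computations hold for Galerkin approximations in the eigenbasis of the clamped operator $\partial_x^4$. The Aubin–Lions lemma gives a solution with the stated regularity, which also justifies the second computation for $z$ itself. We then concatenate the pieces. ∎

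### Proof of Lemma 2

For large $\mu$, let $d=c\mu^{-1/3}$ and $\phi=\mu x\chi(x)$. Here $\chi\in C_c^\infty(0,1)$ takes values in $[0,1]$, equals $1$ on $[d,1-d]$, and satisfies $|\chi^{(j)}|\le Cd^{-j}$ for $j=1,2$.

The integral of $u^2$ over each boundary layer is at most $d^4\|u_{xx}\|^2$, and $|\phi'-\mu|\le C\mu/d$ there. For a small absolute $c$, we thus have

$$\int\phi'u^2\ge\mu\|u\|^2-\tfrac12\|u_{xx}\|^2,\qquad|\phi|_\infty\le\mu,\qquad\|\phi''\|^2\le C\mu^3.$$

Testing (1) with $u-\phi$ gives

$$\tfrac12\tfrac d{dt}\|u-\phi\|^2=-\|u_{xx}\|^2-\int\lambda uu_{xx}-\tfrac12\int\phi'u^2+\int(\phi''+\lambda\phi)u_{xx}+\int f(u-\phi).$$

By (23), for $\mu\ge\mu_0(m)$ the right side is at most $-\frac\mu4\|u\|^2+C\mu^3$. It follows that

$$\|u(t)\|\le e^{-\mu t/8}\|u_0\|+C_2\mu,$$

with $C_2$ absolute.

If $\|u_0\|\le R$ and $R\ge4C_2\mu_0$, take $\mu=R/(4C_2)$. Then $\|u(t)\|\le R/2$ for all $t\ge C_3/R$, where $C_3=32C_2\log4$. Let $R_m=\max\{4C_2\mu_0,C_3\}$. The successive halving times from $2^kR_m$ down to $R_m$ sum to at most $C_3/R_m\le1$. ∎

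### Proof of Lemma 3

Constants depend only on $m$. Write $p=p^{a,\eta}$ and $z=u-p$. Lemma 2 gives $\|z(1)\|\le Ca$. On $[1,\tau_a)$, we have $g=f$ and $\exp(\frac12\int|p_x|_\infty dt)=a$. So (4) gives $\|u(\tau_a)-(U-a^2x)\|\le Ca^2$, and hence

$$\|z(\tau_a)\|\le Ca^2=CU^{2/3}.$$

For $t\ge\tau_a$, we have $\|g\|\le\bar f+\eta(2+m)$. Let $E=\int e^{-x}z^2dx$, and test (22) with $e^{-x}z$. By (20), the terms satisfy

$$\int(pz)_xe^{-x}z=\tfrac12\int e^{-x}(p+p_x)z^2\ge(U/2-1)E,$$

$$\int z_{xx}(e^{-x}z)_{xx}\ge e^{-1}\|z_{xx}\|^2-3\|z\|^{1/2}\|z_{xx}\|^{3/2},$$

$$\Big|\int e^{-x}z^2z_x\Big|=\tfrac13\Big|\int e^{-x}z^3\Big|\le\|z\|^{11/4}\|z_{xx}\|^{1/4}.$$

The term containing $\lambda$ is at most $m\|z\|^{3/4}\|z_{xx}\|^{5/4}$. Young's inequality then yields

$$\dot E+UE+\tfrac12\|z_{xx}\|^2\le C(1+E^{4/7})E+2\|g\|E^{1/2}.$$

For large $U$, as long as $E\le U^{3/2}$, this implies

$$\dot E+\tfrac U2E+\tfrac12\|z_{xx}\|^2\le4\|g\|^2/U.\tag{24}$$

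Since $E(\tau_a)\le CU^{4/3}$, the condition $E\le U^{3/2}$ holds initially and is preserved by (24). If $\eta=0$ and $f=0$, then $g=0$ and item 1 follows.

If $\eta=1$, then (24) gives, for $t\ge3$,

$$\|z(t)\|\le C/U,\qquad\int_t^{t+2}\|z_{xx}\|^2\le C/U.$$

By (20), $\int_t^{t+2}\|(pz)_x\|^2\le CU^{1/2}$. So (5) gives $\int_{t+1}^{t+2}\|z\|_{H^4}^2\le CU^{1/2}$. Finally, (21) and Hölder's inequality give

$$\int_{t+1}^{t+2}|z_{xx}|_\infty^2\le CU^{-3/4}U^{1/8},$$

which is item 2. ∎

### Proof of Lemma 4

Constants depend only on $n$. Let $\mathcal L=\partial_x^4+\hat\lambda\partial_x^2+U\partial_x$, and let $L$ be its realization on $H^4\cap H_0^2$. By (21), the lower-order terms have relative bound zero with respect to $\partial_x^4$, uniformly in $\hat\lambda$ and $U$. Thus $-L$ generates an analytic semigroup with uniform bounds [19, Sections 2.5 and 3.2]. For $\zeta(t)=e^{-tL}z_0$ and $0<t\le1$,

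$$\|\partial_t^k\zeta(t)\|_{H^4}\le(C/t)^{k+1}k!\,\|z_0\|.$$

The energy estimate also gives $\|\zeta\|_X\le C\|z_0\|$ on $[0,1]$.

*The linear equation.* Let $\Gamma h$ solve $\mathcal L\varphi=h$ with zero Cauchy data at $x=0$. Gronwall's inequality gives $|\Gamma h(x)|\le C\int_0^x(x-y)^3|h(y)|dy$ and $\|\Gamma h\|_{H^4}\le C\|h\|$. By iteration,

$$\|\Gamma^kh\|_{H^4}\le C^{k+1}\|h\|_{H^4}/(4k)!.$$

Set $h=\zeta+\Gamma\zeta_t$. Then $\mathcal Lh=0$, and telescoping gives $\zeta=\sum_{k\ge0}(-\Gamma)^k\partial_t^kh$.

Fix a cutoff $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, with $|\chi^{(k)}|\le C^{k+1}(k!)^2$. For $0<T\le1$, define $v=\zeta$ on $[0,T/2]$ and

$$v(t)=\sum_{k\ge0}(-\Gamma)^k\partial_t^k\big(\chi(t/T)h(t)\big),\qquad T/4\le t\le T.$$

The two definitions agree on the overlap. The $k$-th term has $C^1(H^4)$ norm at most $(C/T)^{k+3}\|z_0\|((k+1)!)^2/(4k)!$. The series therefore converges, and termwise differentiation gives $v_t+\mathcal Lv=0$. We have $v(0)=z_0$, $v(T)=0$, and

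$$\|v\|_X+\|\mathcal Bv\|_{C^1}\le e^{C/T}\|z_0\|.\tag{25}$$

Both $\mathcal Bv$ and its derivative vanish at $0$ and $T$.

*The nonlinear equation.* Split $[0,1)$ into consecutive intervals of lengths $T_k=1/((k+1)(k+2))$, $k\ge0$. On the $k$-th interval, let $z_0$ be the initial value of $p-U$, set $r_k=\|z_0\|$, and apply $b=\mathcal B(U+v)$.

The residual of $U+v$ is $-vv_x$, whose $L^2(L^1)$ norm is at most $\|v\|_X^2$. If $\|v\|_X\le1$, then (4) gives $\|p-U-v\|_X\le C\|v\|_X^2$. Hence there is a constant $D$ such that (25) is at most $e^{D(k+1)^2}r_k$ and, whenever this quantity is at most $1$,

$$r_{k+1}\le e^{D(k+1)^2}r_k^2.$$

Let $q_k=e^{D(k+3)^2}r_k$. Since $(k+4)^2+(k+1)^2\le2(k+3)^2$, induction shows that $q_0\le\frac12$ implies $q_{k+1}\le q_k^2$ and $q_k\le2^{-k}q_0$.

On the $k$-th interval, $\|p-U\|_X+\|b-\mathcal BU\|_{C^1}\le Cq_k$. So $b$ extends to a $C^1$ function on $[0,1]$, and $p(1)=U$. Summing over $k$ proves the estimate for a sufficiently large $K_n$. ∎

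### Proof of Lemma 5

Let $a=a_n$ be given by Lemma 3. Put $U=a^3$ and $K=K_{n'}$, where $n'=\lceil\max\{n,U\}\rceil$. Apply $\mathcal Bp^{a,0}$ until time $2+\log(KU)$. Then $\|p-U\|\le1/K$, and Lemma 4 steers the model to $U$. A further $\lceil KU\rceil$ applications of Lemma 4 steer it to zero through equally spaced constants, which differ by at most $1/K$. ∎

### Proof of Lemma 6

*Item 1.* Suppose that the claim fails. Then there are experiments, all shifted to start at time zero, with

$$\alpha_k\to0,\qquad\bar f_k/\alpha_k\to0,\qquad w_k/\alpha_k\to0,$$

where $\alpha_k$ denotes the amplitude. Along a subsequence, their switching instants converge to $0=s_0<\dots<s_{10}$. We prolong the last input up to $s_{10}$ if necessary.

By (5) and (6), the functions $v^k=u^k/\alpha_k$ are bounded in $X$, and in $L^2(H^4)$ on compact subsets of each stage $(s_{2j},s_{2j+2})$. Their time derivatives are bounded in $L^2(H^{-2})$. The terms $\alpha_kv^kv^k_x$ and $f_k/\alpha_k$ tend to zero in $L^2(L^1)$. A weak limit therefore solves the linear equation with the limiting inputs, and uniqueness gives

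$$v(t)=e^{-tL}v(0)+\sum_{j=1}^4S(t-s_{2j})(e_j-e_{j-1}),\qquad e_0=0.$$

Here $L$ realizes $\mathcal L=\partial_x^4+\lambda\partial_x^2$ on $H^4\cap H_0^2$. The step response $S(t)b$ is zero for $t<0$, and

$$S(t)b=Pb-e^{-tL}Pb-\int_0^te^{-sL}\mathcal LPb\,ds,\qquad t>0.$$

It is analytic in $t>0$ with values in $H^4$, and interpolation gives $\|S(t)b\|_{H^3}\le Ct^{-3/4}e^{Ct}|b|$.

Choose $x_k\ne Y$ such that $\int_{J_{x_k}}v^k_{xx}(x_k,t)^2dt\to0$. We may assume that $x_k\to x_*\in[0,1]$ and that, in each stage, a fixed compact interval $Q_j$ of positive length lies in $J_{x_k}$ for all large $k$. The $H^4$ bound and weak convergence give $v_{xx}(x_*,\cdot)=0$ on every $Q_j$.

By analyticity, the vanishing on $Q_0$ gives $(e^{-tL}v(0))_{xx}(x_*)=0$ for all $t>0$. Proceeding through $Q_1,\dots,Q_4$ in order, we obtain

$$(S(t)b)_{xx}(x_*)=0\qquad\text{for all }t>0\text{ and }b\in\mathbb R^4.$$

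For large $\mu$, the function $\varphi_b=\mu\int_0^\infty e^{-\mu t}S(t)b\,dt$ then satisfies

$$\varphi_b''''+\lambda\varphi_b''+\mu\varphi_b=0,\qquad\mathcal B\varphi_b=b,\qquad\varphi_b''(x_*)=0.$$

These functions span the four-dimensional solution space of the differential equation. But the Cauchy problem at $x_*$ has a solution with $\varphi''(x_*)=1$, which is a contradiction.

*Item 2.* Each $J_x$ is an interval of length between $\underline T$ and $\overline T$. Hence $\int_{J_x}\sin^2(x-Ut)dt\ge\underline T/2-1/(2U)$. For large $a$, Lemma 3 and the triangle inequality give

$$W(x)^{1/2}\ge\big(\underline T/2-1/(2U)\big)^{1/2}-\big((1+\overline T)C_m\big)^{1/2}U^{-5/16}\ge\tfrac12\underline T^{1/2},$$

uniformly in $x$. Since $|J|\le2\overline T$, we can take $c_1=(\underline T/(8\overline T))^{1/2}$. ∎
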